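\documentclass[12pt]{article}
\usepackage{amsmath,amsthm,amssymb,booktabs,natbib,algorithm}
\usepackage[noend]{algpseudocode}
\usepackage[margin=1in]{geometry}
\usepackage[parfill]{parskip}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}

\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\one}{\mathbf 1}
\newcommand{\cP}{\mathcal P}
\newcommand{\cS}{\mathcal S}
\newcommand{\cE}{\mathcal E}
\newcommand{\FC}{\mathsf{FC}}
\newcommand{\MS}{\mathsf{MS}}
\newcommand{\That}{\widehat\Theta}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator*{\avg}{avg}

\title{\Large\textbf{Knowing Which Ranks to Trust: Statistical and Computational Limits of Certifying Low-Rank Leaderboards}}
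\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Low-rank models make it possible to rank many language models on many tasks from few pairwise comparisons. Existing certificates for these rankings assume strong and incoherent latent factors, which excludes a small group of models that excels on a small group of tasks. We study what can be certified without these assumptions. Consider $d$ tasks, $d$ models, a bounded Bradley--Terry score matrix of rank at most a constant $r\ge2$, and $n$ independent comparisons. A procedure may leave pairwise claims unresolved, but the gaps of size at least $\delta$ that it fails to certify must average at most one percent of all claims. Put $\rho=d/(n\delta^2)$, with $\delta\le1/8$ and $C/d\le\rho\le c/\log^2d$. Under uniform sampling, the minimax fraction of false certificates is $\rho^{3/2}$, up to a factor $O(\log^2d)$. The upper bound also holds for unknown near-uniform sampling, and is attained in time $\exp\{O(\rho d\log^2d)\}\,\mathrm{poly}(n)$. A polynomial-time procedure attains $O(\rho\log d)$. Under the planted clique hypothesis, no polynomial-time procedure improves on this by a power of $d$ when $d^2\le n\le d^{O(1)}$ and $\rho\ge d^{-1}\log^8d$. For sparser samples we give a weaker reduction, together with low-degree evidence for the rate $\rho$. Ranking without certification has no such gap: its optimal error is attained in polynomial time up to a logarithm.
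\end{abstract}

\noindent{\it Keywords:} Language model evaluation; pairwise comparisons; false certificates; weak factors; statistical--computational gaps.

\section{Introduction}

Platforms such as Chatbot Arena \citep{chiang} evaluate large language models by asking users to choose between two responses. Once the votes are divided among fine-grained tasks, each task has little data. \citet{lss} address this with a low-rank task-by-model score matrix. Their procedure answers each ranking question in one of three ways: certified true, certified false, or unresolved. The third answer is what makes a certificate more useful than an estimate, because it lets the procedure withhold the claims that are likely to be wrong.

That theory assumes that the rank is known and that every factor is strong and spread over all tasks and models. These conditions exclude a natural form of task heterogeneity. If a few models have been tuned for a few tasks, the score matrix gains a rank-one term that is weak and concentrated. The matrix still has low rank, but the rankings on the affected cells may be reversed. We ask how well a procedure can identify its own ranking errors when it knows only that the scores are bounded and the rank is small.

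Family-wise guarantees are too much to ask in this class. Changing one cell raises the rank by at most one, and a change of size $\delta$ goes unnoticed unless that cell receives about $\delta^{-2}$ comparisons. We therefore measure the \emph{fraction} of false certificates. For $d$ tasks, $d$ models, $n$ comparisons and resolution $\delta$, the answer depends on
\begin{equation}\label{eq:rho}
\rho=\frac{d}{n\delta^2},\qquad \Lambda=\rho d=\frac{d^2}{n\delta^2}.
\end{equation}
Fitting each task separately uses about $d^2/\delta^2$ comparisons, so $\Lambda$ is the factor saved by sharing information across tasks.

Our contributions are as follows. They concern a fixed rank bound $r\ge2$, bounded scores, $\delta\le1/8$ and $C/d\le\rho\le c/\log^2d$. Upper bounds allow unknown near-uniform sampling, and lower bounds use uniform sampling.

\begin{itemize}
\item \textbf{The optimal rate of false certification.} Among procedures that certify nearly all gaps of size $\delta$, the minimax false fraction lies between $c\rho^{3/2}$ and $C\rho^{3/2}\log^2d$. A complete ranking must misorder a fraction $c\rho$ of all pairs by a margin $\delta$ in the worst case. Abstaining on a small set of tasks and models thus reduces the error by a factor of about $\sqrt\rho$. No incoherence, signal strength or condition number is assumed.

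\item \textbf{A computational barrier for certification.} A polynomial-time procedure has false fraction $O(\rho\log d)$, and this holds even for matrices of full rank. Under the planted clique hypothesis, polynomial time cannot achieve $d^{-\epsilon}\rho$ even at rank two, provided $d^2\le n\le d^{O(1)}$ and $\Lambda\ge\log^8d$. For $n<d^2$ the reduction also needs $\delta\le\log^{-4}d$ and loses a factor $\sqrt n/d$.

\item \textbf{The cost of crossing the barrier.} Our optimal procedure runs in time $\exp\{O(\Lambda\log^2d)\}$ times a polynomial in $n$. Conversely, polynomials of degree up to $\Lambda$ cannot locate a hidden block that covers a fraction $c\rho$ of the cells. This is evidence that a factor $\Lambda$ saved in data costs time exponential in $\Lambda$, if one wants to beat the rate $\rho$.

\item \textbf{Top-$K$ certificates.} The upper bounds transfer to three-way top-$K$ decisions for every $K$. The statistical and planted clique lower bounds transfer for $K=d/4$.
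\end{itemize}

For example, take $d^{-O(1)}\le\delta\le\log^{-4}d$ and ask for a false fraction of order $d^{-1}\log^2d$. Then $d^{5/3}/\delta^2$ comparisons suffice. Under the planted clique hypothesis, a polynomial-time procedure needs $d^{2-o(1)}/\delta^2$, essentially as many as fitting each task on its own.

\subsection{Related work and positioning}

\textbf{Inference for low-rank rankings and matrices.}
\citet{lss,lsstensor} and \citet{fkz} give intervals for score gaps or ranks in low-rank comparison models. \citet{cfmy} give entrywise intervals for matrix completion, and \citet{mdxy} control the false discovery rate there. All of these assume incoherence and a lower bound on the singular values. \citet{zhu} and \citet{awz} study the cost of weak factors for inference on one scalar. \citet{gbm} obtain marginal predictive coverage without a low-rank assumption. Closest to our polynomial-time procedure are the honest Frobenius confidence balls of \citet{ckln}. Theorem~\ref{thm:global} adapts their idea of multiplying independent residuals at the same cell. Markov's inequality turns such a ball into the false fraction $\rho$, up to a logarithm. Our main results concern rates below $\rho$.

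\textbf{Hidden submatrices and average-case hardness.}
Detection of one elevated submatrix is studied by \citet{bi} and, for general shapes, by \citet{kc}. \citet{mw} and \citet{bbh} prove computational barriers for detection, and \citet{bj} for recovery and refutation. Our reduction uses their conversion of bits to Gaussians, rotations in the manner of \citet{bbh} and \citet{bb}, and the vertex duplication of \citet{hwx}. Our low-degree argument adapts the dual construction of \citet{sohn}, which builds on \citet{sw}. Searching small supports to obtain subexponential time is an idea from \citet{dkwb}. What is new in our upper bound is that it handles an arbitrary low-rank error, observed through a nonlinear link and unknown pairwise weights. We show that three families of local tests locate all but a fraction of about $\rho^{3/2}$ of the cells where this error is large.

\section{Problem Setup}\label{sec:setup}

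There are $d$ tasks and $d$ models, and for convenience $4$ divides $d$. The score of model $m$ on task $t$ is $\Theta_{tm}$, and we call $(t,m)$ a \emph{cell}. The parameter space is
\[
\cP(r,B)=\{\Theta\in\R^{d\times d}:\ \Theta\one=0,\ \|\Theta\|_\infty\le B,\ \rank\Theta\le r\},
\]
where $r\ge2$ and $B\ge1$ are fixed and $\|\cdot\|_\infty$ is the largest absolute entry. The class $\cP(d,B)$ has no rank restriction. We write $\|\cdot\|_*$ for the nuclear norm and $L=\log d$.

\textbf{Observation model.}
The data are $n$ independent copies of $(t,m,m',Y)$, with
\[
\Pr(Y=1\mid t,m,m')=\sigma(\Theta_{tm}-\Theta_{tm'}),\qquad\sigma(x)=(1+e^{-x})^{-1}.
\]

\textbf{Sampling design.}
The two models are listed in random order. The probability $q_{tmm'}=q_{tm'm}$ of each triple with $m\ne m'$ satisfies
\begin{equation}\label{eq:design}
C_0^{-1}d^{-3}\le q_{tmm'}\le C_0d^{-3}
\end{equation}
for a fixed $C_0\ge2$. Procedures know $r,B,C_0$ but not $q$.

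\textbf{Certification targets.}
A \emph{certifier} returns a set $\cS$ of triples. Including $(t,m,m')$ asserts that $\Theta_{tm}>\Theta_{tm'}$, and $\cS$ never contains both $(t,m,m')$ and $(t,m',m)$. A pair that appears in neither order is unresolved. The false fraction and the miss fraction at resolution $\delta$ are
\begin{align*}
\FC(\Theta)&=d^{-3}\,\E_\Theta\#\{(t,m,m')\in\cS:\Theta_{tm}\le\Theta_{tm'}\},\\
\MS(\Theta)&=d^{-3}\,\E_\Theta\#\{(t,m,m')\notin\cS:\Theta_{tm}\ge\Theta_{tm'}+\delta\}.
\end{align*}
A certifier is \emph{informative} if $\MS(\Theta)\le1/100$ for all $\Theta\in\cP(r,B)$.

\textbf{Regime and constants.}
With $\rho$ and $\Lambda$ as in \eqref{eq:rho}, we work under
\begin{equation}\label{eq:regime}
0<\delta\le1/8,\qquad\Lambda\ge C_*,\qquad\rho\le c_*/L^2 .
\end{equation}
Constants depend only on $r,B,C_0$. The constants $C_*$ and $c_*$ are chosen last, sufficiently large and small respectively. Condition \eqref{eq:regime} forces $d$ to be large and $n\ge dL^2$.

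\section{Certification by Auditing: Pilot, Residual Tests, and Abstention}\label{sec:upper}

Our two certifiers fit a pilot estimate on half of the data and test its residuals on the other half. The first runs one global test. The second searches for the tasks and models on which the pilot fails. The tuning constants $A_0,\dots,A_3$ and $a_0$ are fixed in the proofs.

\subsection{The pilot ranking and a global audit}

\textbf{Pilot.}
On the first $\lfloor n/2\rfloor$ comparisons, minimize the average logistic loss plus $\lambda\|\Theta\|_*$ over $\cP(d,B)$, with $\lambda=A_0\sqrt{L/(nd)}$. This is the convex initializer of \citet{lss}. Let $\That$ be a best rank-$r$ approximation of the minimizer. If only a ranking is wanted, little more can be done.

\begin{proposition}[Ranking without certification]\label{prop:rank}
Under \eqref{eq:design} and \eqref{eq:regime}, sorting each row of $\That$ gives $\MS\le C\rho L$ on $\cP(r,B)$. Under the uniform design, every certifier has $\sup_{\cP(r,B)}\MS\ge c\rho$.
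\end{proposition}

\textbf{Trimming.}
While some remaining cell has $|\That_{tm}|>B+1$, delete its row and its column. If this takes more than $d/2$ steps, return $\cS=\emptyset$. Otherwise let $I_0$ and $J_0$ be the remaining tasks and models.

\textbf{Residual matrices.}
From the unused comparisons take two disjoint samples whose sizes are independent Poisson variables with mean $n/8$. Return $\cS=\emptyset$ if too few are available. For each comparison of the first sample that lies in $I_0\times J_0\times J_0$, draw a random sign with mean $Y-\sigma(\That_{tm}-\That_{tm'})$. Let $Z_{tm}$ be the sum of the signs with task $t$ and first model $m$. Define $Z'$ in the same way from the second sample.

Put $p=C_0n/d^2$. For arrays $z,z'$ of the same shape, define
\[
T_\omega(z,z')=\sum_j\psi_\omega(z_j)\psi_\omega(z'_j),
\]
where $\psi_\omega$ clips its argument to $[-2\omega-1,2\omega+1]$. For retained sets $I$ and $J$, let
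\[
\cS(I,J)=\{(t,m,m')\in I\times J\times J:\That_{tm}-\That_{tm'}\ge\delta/2\}.
\]
The \emph{global audit} returns $\cS(I_0,J_0)$ if $T_p(Z,Z')\le A_3pdL$, and $\emptyset$ otherwise.

\begin{theorem}[Polynomial-time certification]\label{thm:global}
Under \eqref{eq:design} and \eqref{eq:regime}, the global audit runs in polynomial time and satisfies
\[
\sup_{\cP(d,B)}\FC\le C\rho L,\qquad\sup_{\cP(r,B)}\MS\le C\sqrt{\rho L}.
\]
In particular, it is informative.
\end{theorem}

Here low rank is needed for power but not for validity.

\subsection{The local audit}

A \emph{signed set} is a vector $u$ with entries in $\{0,\pm1\}$, and $|u|$ is the size of its support. Define a search size and an energy threshold by
\begin{equation}\label{eq:k}
k=\lceil A_1\Lambda L\rceil,\qquad\cE=\sqrt{dkL}\,/p .
\end{equation}
In Algorithm~\ref{alg}, the matrices $Z$ and $Z'$ keep all their rows and columns throughout. Deletions restrict only the supports of $u$ and $v$.

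\begin{algorithm}[h]
\caption{Certification by a Local Audit}\label{alg}
\begin{algorithmic}[1]
\State Compute $\That,I_0,J_0,Z,Z'$, and set $I=I_0$, $J=J_0$.
\State Apply the following rules, to signed sets $u$ supported in $I$ and $v$ supported in $J$, until none applies.
\Statex \emph{Task rule.} If $1\le|u|\le k$ and $T_{p|u|}(u^\top Z,u^\top Z')\ge A_2p^2|u|\cE$, delete the support of $u$ from $I$.
\Statex \emph{Model rule.} If $1\le|v|\le k$ and $T_{p|v|}(Zv,Z'v)\ge A_2p^2|v|\cE$, delete the support of $v$ from $J$.
\Statex \emph{Block rule.} If $|u|=|v|=k$ and $u^\top Zv\ge2a_0p\delta k^2$, delete both supports.
\State \Return $\cS(I,J)$.
\end{algorithmic}
\end{algorithm}

\subsection{Audit intuition and guarantee}

\paragraph{The task and model rules find thin errors.}
In an error matrix of bounded rank, any set of rows can be given signs so that a constant share of their size adds up coherently. The task rule therefore limits the total squared error on any $k$ retained tasks to order $\cE L$. Since $\cE\asymp\delta^2d^2\rho^{3/2}L$, these tasks contain only $O(d^2\rho^{3/2}L^2)$ cells with error of order $\delta$. The model rule plays the same role for columns.

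\paragraph{The block rule forces the remaining errors to be thin.}
Suppose that $8rk$ large errors lie in distinct rows and columns. Bounded rank then forces a $k\times k$ block with a large signed average, and the block rule would have removed it. By K\H{o}nig's theorem, the remaining large errors are covered by $O(k)$ rows and columns, where the first two rules control them.

\begin{theorem}[Certification by a local audit]\label{thm:local}
Under \eqref{eq:design} and \eqref{eq:regime}, Algorithm~\ref{alg} runs in time $\exp(C\Lambda L^2)\,\mathrm{poly}(n)$ and satisfies
\[
\sup_{\cP(r,B)}\FC\le C\rho^{3/2}L^2,\qquad\sup_{\cP(r,B)}\MS\le C\sqrt\rho\,L .
\]
In particular, it is informative.
\end{theorem}

The algorithm identifies the statistical limit and is not meant for practical use. We do not know whether its miss fraction can be lowered to the order in Proposition~\ref{prop:rank} at the same false fraction.

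\section{Statistical and Computational Lower Bounds}\label{sec:lower}

The design is uniform in this section. The results do not cover a platform that can choose which comparisons to repeat.

\subsection{Hidden specialists and the statistical limit}

Put $h=d/2$. Models $m\le h$ form a lower tier with $\theta_m=-1$, and the others form an upper tier with $\theta_m=1$. Define
\[
\Theta^0_{tm}=\delta\theta_m/2\quad(t\le h),\qquad\Theta^0_{tm}=\theta_m/2\quad(t>h).
\]
This matrix has rank one, incoherence at most $2$, and Frobenius norm at least $d/3$. It thus satisfies the model assumptions in Section~2 of \citet{lss}.

For $H\in\R^{h\times h}$, let $\Theta^H$ be obtained by adding $2\delta H$ to the upper-left block of $\Theta^0$ and centering the rows. If $\rank H\le1$ and $\|H\|_\infty\le1/(8\delta)$, then $\Theta^H\in\cP(2,1)$. When $H_{tm}=0$, model $m$ trails the upper tier by $\delta$ on task $t$. When $H_{tm}\ge1$, it leads that tier by at least $\delta$.

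Given a certifier, let $f_{tm}\in[0,1]$ be the fraction of upper-tier models that it certifies above $m$ on task $t$, averaged over its internal randomness. With averages taken over $t,m\le h$,
\begin{equation}\label{eq:link}
\begin{aligned}
\FC(\Theta^H)&\ge\tfrac18\avg\one\{H_{tm}\ge1\}\,\E f_{tm},\\
\MS(\Theta^H)&\ge\tfrac18\avg\one\{H_{tm}=0\}\,\E(1-f_{tm}).
\end{aligned}
\end{equation}
Every false certificate counted here is wrong by a margin of at least $\delta$.

\begin{theorem}[Statistical limit]\label{thm:stat}
Under \eqref{eq:regime} and the uniform design,
\[
c\rho^{3/2}\ \le\ \inf_{\text{informative}}\ \sup_{\Theta\in\cP(r,B)}\FC(\Theta)\ \le\ C\rho^{3/2}L^2 .
\]
\end{theorem}

The least favorable block is unbalanced. It has about $\Lambda$ tasks, too few to reveal which models are specialists. It has about $\sqrt{d\Lambda}$ models, too few for an affected task to stand out on average. Its share of the matrix is $\Lambda\sqrt{d\Lambda}/d^2=\rho^{3/2}$.

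\subsection{The polynomial-time limit}

We use the following standard hypothesis; see \citet[Conjecture~1]{bj}. As is usual in such reductions, algorithms may compute with real numbers and sample Gaussian variables.

\begin{assumption}[Planted clique]\label{ass:pc}
Fix $\epsilon>0$ and clique sizes $s_N\le N^{1/2-\epsilon}$. Consider $G(N,1/2)$, and the same graph with a clique planted on $s_N$ uniformly chosen vertices. For every sequence of randomized polynomial-time tests, the difference between the two acceptance probabilities tends to zero.
\end{assumption}

\begin{theorem}[Computational limit]\label{thm:pc}
Suppose that Assumption~\ref{ass:pc} holds, and fix $A,\epsilon>0$. Let $n$ and $\delta$ depend on $d$, with $n\le d^A$, $\delta\le L^{-4}$ and $L^8\le\Lambda\le d$. Under the uniform design, every polynomial-time certifier with $\MS(\Theta^0)\le1/100$ satisfies, for all large $d$,
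\[
\sup_{\Theta\in\cP(2,1)}\FC(\Theta)\ \ge\ d^{-\epsilon}\rho\,\min\{1,\sqrt n/d\}.
\]
\end{theorem}

Power is required only at the single well-conditioned matrix $\Theta^0$. If $n\ge d^2$, the condition on $\delta$ follows from $\Lambda\ge L^8$, and the bound matches Theorem~\ref{thm:global} up to $d^{o(1)}$. In that range, promising an efficient certifier that the rank is at most two does not improve its false fraction by any power of $d$.

\begin{corollary}[Separation of sample sizes]
Let $d^{-A}\le\delta\le L^{-4}$, let the design be uniform, and let $d$ be large. With $n=\lceil d^{5/3}/\delta^2\rceil$, some informative certifier has $\sup_{\cP(r,B)}\FC\le CL^2/d$. Under Assumption~\ref{ass:pc}, no informative polynomial-time certifier achieves this with $n=\lceil d^{2-\gamma}/\delta^2\rceil$, for any fixed $\gamma\in(0,1)$.
\end{corollary}

\begin{proof}
In the first case $\rho\asymp d^{-2/3}$. In the second, $\rho\asymp d^{\gamma-1}$ and $\sqrt n/d\ge d^{-\gamma/2}$, so we may apply Theorem~\ref{thm:pc} with $\epsilon=\gamma/4$.
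\end{proof}

\subsection{Low-degree evidence for sparse samples}

The reduction does not reach $\rho$ when $n\ll d^2$. The next result is unconditional and covers all of \eqref{eq:regime}, but applies only to polynomials.

\begin{theorem}[Polynomials of degree $\Lambda$]\label{thm:ld}
Assume \eqref{eq:regime} and the uniform design. Let $H=uv^\top$, where $u,v$ have independent Bernoulli$(a)$ entries, $a=\epsilon_0\sqrt\rho$, and $\epsilon_0$ is a small absolute constant. Draw the data from $\Theta^H$. Let $f$ be a polynomial of degree at most $\Lambda$ in the outcomes, whose coefficients may depend arbitrarily on the sampled triples. Then, for all $t,m\le h$,
\[
\bigl|\E[f\mid H_{tm}=1]-\E f\bigr|\le\tfrac1{10}\sqrt{\Var f}.
\]
Suppose also that a certifier is informative and that each $f_{tm}$ is within $1/20$ of such a polynomial in root mean square, both unconditionally and given $H_{tm}=1$. Then $\sup_{\cP(2,1)}\FC\ge c\rho$.
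\end{theorem}

Degree $\Lambda$ is commonly taken as a proxy for running time $e^{\Lambda}$, up to logarithms in the exponent. Under that heuristic, Algorithm~\ref{alg} is about as fast as any procedure that improves substantially on $\rho$.

\section{Top-$K$ Certification}

Pairwise certificates give top-$K$ certificates through the inversion rule of \citet{lss}. A model is certified top-$K$ on a task if it is certified above at least $d-K$ others. It is certified non-top-$K$ if at least $K$ others are certified above it. Ties in the true ranking are broken by a fixed order.

Call a cell \emph{$\eta$-clear} if at least $d-K+\eta d$ models trail it by $\delta$ or more, or at least $K+\eta d$ models lead it by $\delta$ or more. For any three-way top-$K$ rule, let $\FC_K$ be the expected number of false certificates, divided by $d^2$. Let $\MS_{K,\eta}$ be the expected number of $\eta$-clear cells that lack the correct certificate, divided by $d^2$.

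\begin{corollary}[Three-way top-$K$ decisions]\label{cor:topk}
Assume \eqref{eq:design} and \eqref{eq:regime}. For every $1\le K<d$ and $\eta>0$, inverting Algorithm~\ref{alg} gives
\[
\FC_K\le C\rho^{3/2}L^2,\qquad\MS_{K,\eta}\le C\sqrt\rho\,L/\eta\qquad\text{on }\cP(r,B).
\]
For the global audit the bounds are $C\rho L$ and $C\sqrt{\rho L}/\eta$. For $K=d/4$, the lower bounds of Theorems~\ref{thm:stat} and~\ref{thm:pc} hold under their stated conditions for all top-$K$ rules, with $(\FC_K,\MS_{K,1/4})$ in place of $(\FC,\MS)$.
\end{corollary}

\begin{thebibliography}{99}\small
\bibitem[Alquier et al.(2019)]{acl} Alquier, P., Cottet, V. and Lecu\'e, G. (2019). Estimation bounds and sharp oracle inequalities of regularized procedures with Lipschitz loss functions. \emph{Ann. Statist.} 47.
\bibitem[Armstrong et al.(2022)]{awz} Armstrong, T., Weidner, M. and Zeleneev, A. (2022). Robust estimation and inference in panels with interactive fixed effects. arXiv:2210.06639.
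\bibitem[Boucheron et al.(2013)]{blm} Boucheron, S., Lugosi, G. and Massart, P. (2013). \emph{Concentration Inequalities}. Oxford University Press.
\bibitem[Brennan and Bresler(2020)]{bb} Brennan, M. and Bresler, G. (2020). Reducibility and statistical-computational gaps from secret leakage. \emph{COLT}.
\bibitem[Brennan et al.(2018)]{bbh} Brennan, M., Bresler, G. and Huleihel, W. (2018). Reducibility and computational lower bounds for problems with planted sparse structure. \emph{COLT}.
\bibitem[Bresler and Jiang(2023)]{bj} Bresler, G. and Jiang, T. (2023). Detection-recovery and detection-refutation gaps via reductions from planted clique. \emph{COLT}.
\bibitem[Butucea and Ingster(2013)]{bi} Butucea, C. and Ingster, Y. (2013). Detection of a sparse submatrix of a high-dimensional noisy matrix. \emph{Bernoulli} 19.
\bibitem[Carpentier et al.(2018)]{ckln} Carpentier, A., Klopp, O., L\"offler, M. and Nickl, R. (2018). Adaptive confidence sets for matrix completion. \emph{Bernoulli} 24.
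\bibitem[Chen et al.(2019)]{cfmy} Chen, Y., Fan, J., Ma, C. and Yan, Y. (2019). Inference and uncertainty quantification for noisy matrix completion. \emph{PNAS} 116.
\bibitem[Chiang et al.(2024)]{chiang} Chiang, W.-L. et al. (2024). Chatbot Arena: an open platform for evaluating LLMs by human preference. \emph{ICML}.
\bibitem[Ding et al.(2024)]{dkwb} Ding, Y., Kunisky, D., Wein, A. and Bandeira, A. (2024). Subexponential-time algorithms for sparse PCA. \emph{Found. Comput. Math.} 24.
\bibitem[Fan et al.(2025)]{fkz} Fan, J., Kwon, H. and Zhu, X. (2025). Uncertainty quantification for ranking with heterogeneous preferences. arXiv:2509.01847.
\bibitem[Forster(2002)]{forster} Forster, J. (2002). A linear lower bound on the unbounded error probabilistic communication complexity. \emph{J. Comput. System Sci.} 65.
\bibitem[Gui et al.(2023)]{gbm} Gui, Y., Barber, R. and Ma, C. (2023). Conformalized matrix completion. arXiv:2305.10637.
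\bibitem[Hajek et al.(2015)]{hwx} Hajek, B., Wu, Y. and Xu, J. (2015). Computational lower bounds for community detection on random graphs. \emph{COLT}.
\bibitem[Knight and Chhor(2026)]{kc} Knight, P. and Chhor, J. (2026). Minimax optimal submatrix detection: sharp non-asymptotic rates. arXiv:2605.09569.
\bibitem[Li et al.(2026a)]{lss} Li, J., Simchi-Levi, D. and Sun, W. W. (2026a). Low rank for rank: uncertainty-aware task-specific LLM ranking under sparse pairwise comparisons. arXiv:2605.29395.
\bibitem[Li et al.(2026b)]{lsstensor} Li, J., Simchi-Levi, D. and Sun, W. W. (2026b). LLM evaluation as tensor completion: low-rank structure and semiparametric efficiency. arXiv:2604.05460.
\bibitem[Ma et al.(2023)]{mdxy} Ma, W., Du, L., Xia, D. and Yuan, M. (2023). Multiple testing of linear forms for noisy matrix completion. arXiv:2312.00305.
\bibitem[Ma and Wu(2015)]{mw} Ma, Z. and Wu, Y. (2015). Computational barriers in minimax submatrix detection. \emph{Ann. Statist.} 43.
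\bibitem[Negahban and Wainwright(2012)]{nw} Negahban, S. and Wainwright, M. (2012). Restricted strong convexity and weighted matrix completion: optimal bounds with noise. \emph{JMLR} 13.
\bibitem[Schramm and Wein(2022)]{sw} Schramm, T. and Wein, A. (2022). Computational barriers to estimation from low-degree polynomials. \emph{Ann. Statist.} 50.
\bibitem[Sohn and Wein(2025)]{sohn} Sohn, Y. and Wein, A. (2025). Sharp phase transitions in estimation with low-degree polynomials. arXiv:2502.14407.
\bibitem[Tropp(2015)]{tropp} Tropp, J. (2015). An introduction to matrix concentration inequalities. \emph{Found. Trends Mach. Learn.} 8.
\bibitem[Zhu(2019)]{zhu} Zhu, Y. (2019). How well can we learn large factor models without assuming strong factors? arXiv:1910.10382.
\end{thebibliography}

\newpage
\appendix
\setcounter{equation}{0}
\renewcommand{\thesection}{S.\arabic{section}}
\renewcommand{\theequation}{S\arabic{equation}}

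\begin{center}{\large\bf Supplementary Material}\end{center}

We use the scalar Bernstein, symmetrization, contraction and Bousquet inequalities \citep{blm} and the matrix Bernstein inequality \citep{tropp}. The proofs are located as follows.

\begin{center}\small
\begin{tabular}{lll}
\toprule
Result&Content&Proof\\
\midrule
Proposition~\ref{prop:rank}&ranking error&\ref{app:global} and \ref{app:ranklow}\\
Theorem~\ref{thm:global}&global audit&\ref{app:global}\\
Theorem~\ref{thm:local}&local audit&\ref{app:local}\\
Theorem~\ref{thm:stat}&statistical limit&\ref{app:stat}\\
Theorem~\ref{thm:pc}&planted clique reduction&\ref{app:pc}\\
Theorem~\ref{thm:ld}&low-degree bound&\ref{app:ld}\\
Corollary~\ref{cor:topk}&top-$K$ decisions&\ref{app:topk}\\
\bottomrule
\end{tabular}
\end{center}

\section{The pilot, the residuals, and the global audit}

\subsection{Accuracy of the pilot}

The following bound is of a standard type \citep{nw,acl}. We prove it to confirm that it needs no spectral assumption.

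\begin{lemma}\label{lem:pilot}
For $\Theta\in\cP(r,B)$ and $A_0$ large, with probability at least $1-d^{-4}$,
\begin{equation}\label{eq:pilot}
\|\Theta-\That\|_F\le\|\Theta-\That\|_*\le C\delta d\sqrt{\rho L}.
\end{equation}
\end{lemma}

\begin{proof}
Write $X=e_t(e_m-e_{m'})^\top$ and $n_1=\lfloor n/2\rfloor$. For $\Theta+D\in\cP(d,B)$, let $\mathcal L(D)$ be the empirical loss at $\Theta+D$ minus that at $\Theta$. The rows of $D$ are centered, so $\E\ip XD^2\asymp\|D\|_F^2/d^2$. Bounded scores then give $\E\mathcal L(D)\ge c_1\|D\|_F^2/d^2$.

Put $R=16r\lambda d^2/c_1$. Let $U$ be the supremum of $|\mathcal L(D)-\E\mathcal L(D)|$ over feasible $D$ with $\|D\|_*\le R$. The loss is $1$-Lipschitz, and $\E XX^\top$ and $\E X^\top X$ have operator norm at most $C/d$. Symmetrization with signs $\varepsilon_i$, contraction and matrix Bernstein give
\[
\E U\le4R\,\E\Bigl\|n_1^{-1}\sum_i\varepsilon_iX_i\Bigr\|_{\rm op}\le CR\sqrt{L/(nd)}.
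\]
The summands of $\mathcal L(D)$ are bounded and have variance at most $CR^2/d^2$. By Bousquet's inequality, with probability at least $1-d^{-4}$ and for $A_0$ large,
\[
U\le2\E U+C(R/d)\sqrt{L/n}+CL/n\le\lambda R/2 .
\]

Let $\widetilde D$ be the error of the minimizer and put $D=\min\{1,R/\|\widetilde D\|_*\}\widetilde D$. By convexity, the penalized objective at $\Theta+D$ is at most its value at $\Theta$. Since $\rank\Theta\le r$, we have $\|\Theta+D\|_*-\|\Theta\|_*\ge\|D\|_*-2\sqrt{2r}\|D\|_F$. Hence
\[
\frac{c_1\|D\|_F^2}{d^2}+\lambda\|D\|_*\le\frac{\lambda R}2+2\lambda\sqrt{2r}\|D\|_F\le\frac{3\lambda R}4+\frac{c_1\|D\|_F^2}{2d^2}.
\]
So $\|D\|_*<R$, which forces $D=\widetilde D$. Also $\|D\|_F^2\le Cd^3L/n=C\delta^2d^2\rho L$. Truncation to rank $r$ at most doubles the Frobenius error, and the resulting error has rank at most $2r$.
\end{proof}

The cells that trigger trimming lie in distinct rows and columns, and each has error greater than $1$. The sum of the absolute entries on such a set of cells is at most the nuclear norm. On the event \eqref{eq:pilot}, trimming therefore takes at most $Cd\sqrt{\rho L}<d/2$ steps.

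\subsection{The mean of the residuals}

Condition on the pilot and suppose that trimming does not abort. Let $\Delta$ be the restriction of $\Theta-\That$ to $I_0\times J_0$, with each row centered over $J_0$. Restriction and centering increase neither the rank nor the norms in \eqref{eq:pilot}.

Call a cell \emph{bad} if $|\Delta_{tm}|\ge\delta/4$. The gap between two cells of a row that are not bad is estimated with error less than $\delta/2$. Thus, for $\cS(I,J)$,
\begin{equation}\label{eq:bad}
\#\{\text{false or missed triples in }I\times J\times J\}\le2d\,\#\{\text{bad cells in }I\times J\}.
\end{equation}

The Poisson samples exceed the available data with probability at most $e^{-cn}$. We may therefore analyze them as if the supply were unlimited. The entries of $Z$ and $Z'$ are then independent. Each is a difference of two independent Poisson variables whose rates sum to at most $p$.

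By the mean value theorem, $\E Z=\E Z'=pM$, where
\[
M_{tm}=\sum_{m'\in J_0\setminus\{m\}}w_{tmm'}(\Delta_{tm}-\Delta_{tm'}),\qquad c/d\le w_{tmm'}=w_{tm'm}\le1/d .
\]
So the row $M_t$ is a weighted graph Laplacian applied to the centered row $\Delta_t$. It follows that
\begin{gather}
\ip{M_t}{\Delta_t}\ge c\|\Delta_t\|^2,\qquad\|M_t\|\le2\|\Delta_t\|,\label{eq:M1}\\
M_{tm}=W_{tm}\Delta_{tm}+e_{tm},\quad c_W\le W_{tm}\le1,\quad|e_{tm}|\le\frac1d\sum_{m'}|\Delta_{tm'}|\le\frac{\|\Delta_t\|}{\sqrt d},\label{eq:M2}
\end{gather}
for a constant $c_W>0$. These facts do not use the rank of $\Theta$.

\subsection{Concentration of clipped products}

\begin{lemma}\label{lem:clip}
Let $z,z'\in\R^N$ be independent copies of a vector with independent coordinates and mean $y$. Suppose that each coordinate is a difference of independent Poisson variables whose rates sum to at most $\omega$. Put $\tau=2\omega+1$. For $x\ge1$, with probability at least $1-4e^{-x}$,
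\[
\tfrac18\|y\|^2-\xi\le T_\omega(z,z')\le2\|y\|^2+\xi,\qquad\xi=C(\omega\sqrt{Nx}+\tau x),
\]
where $C$ is absolute.
\end{lemma}

\begin{proof}
Write $\psi=\psi_\omega$, $\mu_j=\E\psi(z_j)$ and $\zeta_j=\psi(z_j)-\mu_j$.

\textbf{Step 1: the mean.} Hold the sum of the two rates fixed and vary $y_j$. At $y_j=0$, symmetry gives $\mu_j=0$. Differentiating in the rates gives
\[
\frac{\partial\mu_j}{\partial y_j}=\tfrac12\E\{\psi(z_j+1)-\psi(z_j-1)\}\in\bigl[\Pr(|z_j|\le2\omega),\,1\bigr]\subset[\tfrac12,1],
\]
by Markov's inequality. Hence $\|y\|/2\le\|\mu\|\le\|y\|$.

\textbf{Step 2: the moments.} Since $|y_j|\le\tau$, we have $|\psi(z_j)-y_j|\le\min\{|z_j-y_j|,2\tau\}$. For $s\le2\tau$, Bernstein's inequality gives $\Pr(|z_j-y_j|\ge s)\le2e^{-s^2/(3\tau)}$. So $\zeta_j$ is sub-Gaussian with variance proxy $C\tau$. Also $\E\zeta_j^2\le\Var z_j\le\omega$. If $\omega\ge1$ then $\tau\le3\omega$, and if $\omega<1$ then $|\zeta_j|\le6$. In both cases,
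\[
\E|\zeta_j|^l\le\omega\,\tau^{l/2-1}(Cl)^{l/2}\qquad(l\ge2).
\]

\textbf{Step 3: the deviation.} By independence, $\E|\zeta_j\zeta_j'|^l\le l!\,C^l\omega^2\tau^{l-2}$. Bernstein's inequality and the sub-Gaussian bound give
\[
|\ip\zeta{\zeta'}|\le C(\omega\sqrt{Nx}+\tau x),\qquad|\ip\mu{\zeta+\zeta'}|\le C\|\mu\|\sqrt{\tau x}\le\tfrac12\|\mu\|^2+C'\tau x,
\]
each with probability at least $1-2e^{-x}$. Finally, $T_\omega=\|\mu\|^2+\ip\mu{\zeta+\zeta'}+\ip\zeta{\zeta'}$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:global} and the upper bound in Proposition~\ref{prop:rank}}\label{app:global}

The exceptional events here and in Section~\ref{app:local} have total probability at most $d^{-3}$. This is absorbed in every bound, because $\rho\ge1/d$.

If sorting $\That$ misses a gap of size $\delta$, one of the two cells has error at least $\delta/2$. By \eqref{eq:pilot} there are at most $Cd^2\rho L$ such cells. This proves the upper bound in Proposition~\ref{prop:rank}.

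Apply Lemma~\ref{lem:clip} to $Z,Z'$ with $\omega=p$, $N\le d^2$ and $x=5L$. Since $pd\ge1$, we get $\xi\le CpdL$. If the global test passes, \eqref{eq:M1} gives
\[
\|\Delta\|_F^2\le C\|M\|_F^2\le CdL/p\le C\delta^2d^2\rho L,
\]
whatever the rank of $\Theta$. Then \eqref{eq:bad} bounds the false and missed triples in $I_0\times J_0\times J_0$ by $Cd^3\rho L$. If the test fails, there are no false certificates.

If $\rank\Theta\le r$, then \eqref{eq:pilot} and \eqref{eq:M1} give $\|pM\|_F^2\le CpdL$, so the test passes for $A_3$ large. Trimming loses at most $Cd^3\sqrt{\rho L}$ further triples.\qed

\section{Proof of Theorem~\ref{thm:local}: the local audit}\label{app:local}

\subsection{A large diagonal forces a large block}

We use the following theorem of \citet{forster}. Suppose that $N\ge R$ and that every $R$ of the vectors $y_1,\dots,y_N\in\R^R$ are linearly independent. Then some invertible matrix $F$ makes the unit vectors $\hat y_j=Fy_j/\|Fy_j\|$ satisfy $\sum_j\hat y_j\hat y_j^\top=(N/R)\,\mathrm{Id}$.

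\begin{lemma}\label{lem:block}
Let $N=4Rk$. Let $D\in\R^{N\times N}$ have rank at most $R$ and $|D_{ii}|\ge\delta/4$ for all $i$. Let $G_{ij}=W_{ij}D_{ij}+e_{ij}$, where $c_W\le W_{ij}\le1$ and $|e_{ij}|\le c_W\delta/(50R)$. Then there are signed sets with $|u|=|v|=k$ and
\[
u^\top Gv\ge c_W\delta k^2/(8R^2).
\]
\end{lemma}

\begin{proof}
Write $D_{ij}=\ip{x_i}{y_j}$ with vectors in $\R^R$. Perturb the $y_j$ slightly into general position and absorb the change in $e$. We may assume that afterwards $|D_{ii}|\ge\delta/5$ and $|e_{ij}|\le c_W\delta/(40R)$.

Replace $y_j$ by $Fy_j$ and $x_i$ by $F^{-\top}x_i$, which leaves $D$ unchanged. Let $\hat x_i,\hat y_j$ be the corresponding unit vectors and $c_{ij}=\ip{\hat x_i}{\hat y_j}$. Then $\sum_jc_{ij}^2=4k$ for every $i$.

Let $S$ be the $k$ indices with the smallest $\|y_i\|$, and let $T$ be the rest. For $i\in S$ and $j\in T$,
\[
D_{ij}c_{ij}=\|x_i\|\|y_j\|c_{ij}^2\ge\|x_i\|\|y_i\|c_{ij}^2\ge\delta c_{ij}^2/5 .
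\]
Since $\sum_{j\in T}c_{ij}^2\ge3k$,
\[
\sum_{i\in S,\,j\in T}G_{ij}c_{ij}\ge\tfrac35c_W\delta k^2-kN\frac{c_W\delta}{40R}=\tfrac12c_W\delta k^2 .
\]
Expand $c_{ij}$ in the $R$ coordinates. One coordinate contributes at least a share $1/R$ of this lower bound, and its coefficients lie in $[-1,1]$. A bilinear form on a product of cubes is maximized at vertices. So some signs on $S$ and $T$ give a value of at least $c_W\delta k^2/(2R)$. The $k$ best columns of $T$ retain at least a share $k/|T|\ge1/(4R)$ of it.
\end{proof}

\subsection{Analysis of the algorithm}

Set $a_0=c_W/(96r^2)$, and let $A_1\ge1$ be as in Step~1. By \eqref{eq:regime}, \eqref{eq:k} and $p\delta^2=C_0/\Lambda$,
\begin{equation}\label{eq:scales}
kL\le d,\qquad L\le p\sqrt{dkL},\qquad\cE\asymp\delta^2d^2\rho^{3/2}L,\qquad\cE/k\asymp\delta^2d\sqrt\rho .
\end{equation}
We work on the event \eqref{eq:pilot}.

\textbf{Step 1: all tests are accurate simultaneously.}
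There are at most $d^{2s}$ signed sets of size $s$. Apply Lemma~\ref{lem:clip} to each one with $s\le k$, taking $\omega=ps$, $N\le d$ and $x=10sL$. By \eqref{eq:scales}, $\xi\le C_1ps\sqrt{dkL}=C_1p^2s\cE$ for an absolute $C_1\ge1$. Set $A_2=3C_1$. By a union bound, for all $u$ with $1\le|u|\le k$,
\begin{equation}\label{eq:rowtest}
\begin{aligned}
u\text{ meets the task threshold}&\ \Longrightarrow\ \|u^\top M\|^2\ge|u|\cE,\\
u\text{ does not}&\ \Longrightarrow\ \|u^\top M\|^2\le32C_1|u|\cE .
\end{aligned}
\end{equation}
The same holds for the model rule and $\|Mv\|^2$.

For $|u|=|v|=k$, the statistic $u^\top Zv$ is a difference of Poisson variables with total rate at most $pk^2$. Bernstein's inequality and a union bound over at most $d^{4k}$ pairs give
\begin{equation}\label{eq:blocktest}
|u^\top Zv-p\,u^\top Mv|\le C\bigl(\sqrt{pk^3L}+kL\bigr)\le a_0p\delta k^2 .
\end{equation}
The last inequality holds for $A_1$ large, since $p\delta^2k\ge A_1L$. The rest of the proof is deterministic.

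\textbf{Step 2: few tasks and models are deleted.}
By \eqref{eq:rowtest} and Cauchy--Schwarz, each use of the task rule deletes rows of $M$ with total squared norm at least $\cE$. These sets of rows are disjoint. The rule therefore deletes at most
\[
k\|M\|_F^2/\cE\le C\delta^2d^2\rho L/(\delta^2d\sqrt\rho)=Cd\sqrt\rho\,L
\]
rows. The same argument applies to the model rule.

For the block rule, write $\Delta_{tm}=\ip{x_t}{y_m}$ with $\sum_t\|x_t\|^2=\sum_m\|y_m\|^2=\|\Delta\|_*$. Put $\bar y=d^{-1}\sum_m\|y_m\|$, so that $d\bar y^2\le\|\Delta\|_*$. By \eqref{eq:M2},
\[
|M_{tm}|\le\|x_t\|(\|y_m\|+\bar y)\le\|x_t\|^2+\|y_m\|^2+\bar y^2 .
\]
A deleted block $S\times T$ has $u^\top Mv\ge a_0\delta k^2$ by \eqref{eq:blocktest}. Hence
\[
a_0\delta k\le\sum_{t\in S}\|x_t\|^2+\sum_{m\in T}(\|y_m\|^2+\bar y^2).
\]
Different blocks share no row or column. So the block rule deletes at most $3\|\Delta\|_*/(a_0\delta)\le Cd\sqrt{\rho L}$ rows, and as many columns.

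\textbf{Step 3: errors in the retained rows.}
Let $I,J$ be the final sets, and let $b_1,\dots,b_R$ be an orthonormal basis of the row space of $\Delta$, where $R\le2r$. By \eqref{eq:M1}, $c\|\Delta_t\|\le\sum_l|\ip{M_t}{b_l}|$. Take $S\subset I$ with $1\le|S|\le k$. For each $l$, choosing $u_t$ to be the sign of $\ip{M_t}{b_l}$ on $S$ shows that $\sum_{t\in S}|\ip{M_t}{b_l}|\le\|u^\top M\|$. The task rule no longer applies, so \eqref{eq:rowtest} gives
\[
\sum_{t\in S}\|\Delta_t\|\le C\sqrt{|S|\cE}.
\]
Thus the $j$th largest value of $\|\Delta_t\|^2$ over $t\in I$ is at most $C\cE/j$ for $j\le k$. Summing over $j$, any $k$ rows of $I$ have total squared norm at most $C\cE L$.

Let $I'$ be $I$ without its $k$ rows of largest norm. For $t\in I'$, \eqref{eq:M2} and \eqref{eq:scales} give
\begin{equation}\label{eq:e}
|e_{tm}|^2\le C\cE/(kd)\le C\delta^2\sqrt\rho .
\end{equation}

\textbf{Step 4: errors in the retained columns.}
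Let $\Delta^m$ and $M^m$ be the $m$th columns, restricted to $I'$. By \eqref{eq:M2} and \eqref{eq:e},
\[
\ip{M^m}{\Delta^m}\ge c_W\|\Delta^m\|^2-C\sqrt{\cE/k}\,\|\Delta^m\|.
\]
The vectors $\Delta^m$ span a space of dimension at most $2r$, and restricting $Mv$ to $I'$ does not increase its norm. The argument of Step~3 gives, for $T\subset J$ with $|T|\le k$,
\[
\sum_{m\in T}\|\Delta^m\|\le C\sqrt{|T|\cE}+C|T|\sqrt{\cE/k}\le C'\sqrt{|T|\cE}.
\]
So any $k$ columns of $J$ have total squared norm at most $C\cE L$ on $I'$.

\textbf{Step 5: few lines cover the bad cells.}
Suppose that $I'\times J$ contains $8rk$ bad cells in distinct rows and columns. Apply Lemma~\ref{lem:block} with $R=2r$ to the submatrix that they span. Its condition on $e$ follows from \eqref{eq:e} for $c_*$ small. We obtain signed sets in $I$ and $J$ with $u^\top Mv\ge3a_0\delta k^2$. By \eqref{eq:blocktest} the block rule applies to them, which contradicts termination.

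K\H{o}nig's theorem states that a largest matching and a smallest vertex cover of a bipartite graph have equal size. Hence fewer than $8rk$ rows and columns cover all bad cells in $I'\times J$. Adding the $k$ rows of $I\setminus I'$ and using Steps~3 and~4,
\begin{equation}\label{eq:count}
\#\{\text{bad cells in }I\times J\}\le C\cE L/\delta^2\le Cd^2\rho^{3/2}L^2 .
\end{equation}

\textbf{Step 6: conclusion.}
The bound on $\FC$ follows from \eqref{eq:bad} and \eqref{eq:count}. The bound on $\MS$ follows by adding the triples lost in trimming and in Step~2, since $\rho^{3/2}L^2\le\sqrt\rho\,L$. There are at most $2d+1$ rounds of search, each over $d^{O(k)}$ signed sets or pairs of them. This gives the running time.\qed

\section{Proof of Theorem~\ref{thm:stat}: the statistical lower bound}\label{app:stat}

The upper bound is Theorem~\ref{thm:local}. For the lower bound we pass to a more informative experiment in which each observation concerns a single cell.

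\subsection{Simulating comparisons from cell observations}

Let $H$ have entries in $\{0,1\}$, extended by zero outside its block, and put $\kappa=5\delta$. Attach to each sampled triple $(t,m,m')$ two independent $\pm1$ variables, called \emph{bits}. The first is located at $(t,m)$ and has mean $\kappa H_{tm}$. The second is located at $(t,m')$ and has mean $\kappa H_{tm'}$.

\begin{lemma}\label{lem:bits}
An outcome with the law given by $\Theta^H$ can be generated from the triple and its two bits, without knowing $H$.
\end{lemma}

\begin{proof}
Let $\eta_0=\Theta^0_{tm}-\Theta^0_{tm'}\in[-1,1]$. Let $g(x,y)=\sigma(\eta_0)+g_1x+g_2y+g_3xy$ agree with $\sigma\{\eta_0+2\delta(x-y)\}$ on $\{0,1\}^2$. Since $|\sigma'|\le1/4$ and $|\sigma''|\le1/10$, we have $|g_1|,|g_2|\le\delta/2$ and $|g_3|\le0.4\delta^2$. For bits $\chi,\chi'$, the number $g(\chi/\kappa,\chi'/\kappa)$ is within $0.216$ of $\sigma(\eta_0)\in[0.26,0.74]$, so it is a probability. Its mean is $g(H_{tm},H_{tm'})$, as required.
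\end{proof}

\subsection{An unbalanced block cannot be located}

Let $H=uv^\top$ with independent $u_t\sim{\rm Bernoulli}(a)$ and $v_m\sim{\rm Bernoulli}(b)$. Take $a=\epsilon\rho$ and $b=\epsilon\sqrt\rho$ for a small constant $\epsilon\le1/100$, and let $C_*\ge1/\epsilon$. Put $\gamma=2n\kappa^2/d^2=50/\Lambda\le1$.

Fix $t,m\le h$. Let $P_1$ be the law of the triples and bits given $u_t=v_m=1$, and let $P_0$ be their law given $u_t=0$. We show that ${\rm TV}(P_1,P_0)\le C\sqrt\epsilon$.

Condition on the triples and on $(u_s)_{s\ne t}$, whose law is the same in both cases. Bits in different columns are then independent. In column $j\le h$, let $N_j$ count the bits in row $t$. Let $K_j$ count the bits in the rows $s\ne t$ with $u_s=1$. All other bits are fair.

\textbf{Step 1: columns $j\ne m$.}
The $K_j$ bits have the same law under $P_0$ and $P_1$. Let $\ell_j$ be their likelihood ratio for $v_j=1$ against $v_j=0$. The posterior probability of $v_j=1$ is $\pi_j=b\ell_j/(1-b+b\ell_j)$, and
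\[
\E\pi_j^2=\E_{\rm fair}\frac{b^2\ell_j^2}{1-b+b\ell_j}\le2b^2(1+\kappa^2)^{K_j}.
\]
Given these bits, the $N_j$ bits are fair under $P_0$. Under $P_1$ they all have mean $\kappa$ with probability $\pi_j$, and are fair otherwise. The Kullback--Leibler divergence is at most the chi-square divergence, so
\[
{\rm KL}_j\le2b^2(1+\kappa^2)^{K_j}\{(1+\kappa^2)^{N_j}-1\}.
\]
A comparison puts at most one bit in column $j$, and puts one in a given cell with probability $2/d^2$. With $U=\sum_{s\ne t}u_s$, the mean over triples of the factor after $2b^2$ is
\[
\{1+\gamma(U+1)/n\}^n-\{1+\gamma U/n\}^n\le\gamma e^{\gamma(U+1)}.
\]
Moreover $\E e^{\gamma U}\le\exp\{ha(e^\gamma-1)\}\le e^{50\epsilon}$. Therefore $\E\sum_{j\ne m}{\rm KL}_j\le Cdb^2\gamma\le C\epsilon^2$.

\textbf{Step 2: column $m$.}
Under $P_0$, this column is within $b$ of fair bits in total variation. Under $P_1$, its divergence from fair bits is at most $\kappa^2(K_m+N_m)$. The mean of this quantity is at most $\gamma(ha+1)\le75\epsilon$.

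\textbf{Step 3: conclusion.}
The Pinsker and Jensen inequalities give ${\rm TV}(P_1,P_0)\le C\sqrt\epsilon$, which is at most $1/4$ for $\epsilon$ small. By Lemma~\ref{lem:bits}, the same bound holds for the comparison data.

Average \eqref{eq:link} over the prior. An informative certifier has $(1-a)\avg\E_{P_0}(1-f_{tm})\le0.08$, so $\avg\E_{P_0}f_{tm}\ge0.9$. Hence
\begin{equation}\label{eq:post}
\avg\E_{P_1}f_{tm}\ge0.65 ,
\end{equation}
and the prior mean of $\FC$ is at least $ab/16=\epsilon^2\rho^{3/2}/16$.\qed

\subsection{The lower bound in Proposition~\ref{prop:rank}}\label{app:ranklow}

Let $H=uv^\top$, where $u$ indicates the first $s=\lfloor\Lambda/2\rfloor$ tasks and $v$ is uniform on $\{0,1\}^h$. The divergence between Bernoulli laws with logits $x$ and $y$ is at most $(x-y)^2/8$. Flipping one $v_m$ thus changes the law of the data by a divergence of at most $n(2s/d^2)(\delta^2/2)\le1/2$, and by at most $1/2$ in total variation.

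Fix $t\le s$ and consider the $h$ gaps between $m$ and the upper tier. The missed fraction is $1-f_{tm}$ if $v_m=0$, and at least $f_{tm}$ if $v_m=1$. Its mean is therefore at least $1/4$. So the prior mean of $\MS$ is at least $sh^2/(4d^3)\ge c\rho$.\qed

\section{Proof of Theorem~\ref{thm:pc}: reduction from planted clique}\label{app:pc}

The certifier may abstain on far more cells than the hidden block contains, so the number of abstentions need not reveal the block. We instead produce the data together with one marked cell. If the graph has a clique, the marked cell lies in the hidden block. If it has none, the marked cell is independent of the data.

\subsection{From Gaussian observations to logistic outcomes}

\begin{lemma}\label{lem:logit}
Let $y\sim N(\eta,s^2)$ with $s>0$ known and $\eta$ unknown. From $y$ one can generate a Bernoulli variable whose mean is within $\exp\{-\pi^2/(8s^2)\}$ of $\sigma(\eta)$.
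\end{lemma}

\begin{proof}
Draw $z\sim N(0,s^2)$. Use the success probability ${\rm Re}\,\sigma(y+\mathrm iz)$ if $|z|\le\pi/2$, and $1/2$ otherwise. This lies in $[0,1]$, because ${\rm Re}(1+e^{-y-\mathrm iz})\ge1$ when $|z|\le\pi/2$.

The law of $y+\mathrm iz$ is rotationally symmetric about $\eta$, and $\sigma$ is analytic on the disc of radius $\pi/2$ about $\eta$. By the mean value property, the conditional mean of the success probability on this disc is exactly $\sigma(\eta)$. The complement of the disc has probability $\exp\{-\pi^2/(8s^2)\}$.
\end{proof}

\subsection{The reduction}

We may assume $\epsilon<1$. Suppose that the conclusion fails for infinitely many $d$, and let $d\to\infty$ along them.

Let $N$ be the largest power of two that is at most $\min\{h,\sqrt n\}$. Put
\[
g=\lfloor h/N\rfloor,\qquad Q=\lceil nL/N^2\rceil,\qquad s_0=\lfloor N^{1/2-\epsilon/4}\rfloor .
\]
Let $\ell$ be the largest power of two that is at most $(2\delta L^2\sqrt Q)^{-1}$. We have $\delta^2Q\le32L\max\{\delta^2,1/\Lambda\}\le32L^{-7}$, so $\ell\ge1$. Also $\ell^2\asymp N^2/(n\delta^2L^5)$, so $\ell$ divides $N$. Define
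\begin{equation}\label{eq:share}
\varphi=(s_0\ell/N)^2\asymp\frac{N^{1-\epsilon/2}}{n\delta^2L^5}.
\end{equation}
Then $\varphi=o(1)$, and our supposition gives $\sup_{\cP(2,1)}\FC=o(\varphi)$. Since $N\ge\sqrt d/2$, time polynomial in $d$ is polynomial in $N$.

The input is a graph on $N/2$ vertices, with or without a planted clique of size $s_0$. Take the $N/4\times N/4$ adjacency block between its two halves. With a clique, this block has a planted all-ones $s\times s'$ submatrix, and $s,s'\ge s_0/3$ with probability $1-o(1)$. In that case we condition on such $s,s'$.

\textbf{Step 1: mark a row and a column.}
Choose $(i^*,j^*)$ uniformly in $[N]^2$ and fill an $N\times N$ matrix with fair $0/1$ entries. Let $\mathcal R$ be the rows other than $i^*$ that have a one in column $j^*$. Let $\mathcal C$ be the columns other than $j^*$ that have a one in row $i^*$. Both sets have at least $N/4$ elements with probability $1-o(1)$. In that case, overwrite a submatrix with the input block, using uniformly random injections into $\mathcal R$ and $\mathcal C$.

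Without a clique, the resulting entries are independent, fair, and independent of $(i^*,j^*)$.

With a clique, let $S$ and $T$ be the planted rows and columns together with $i^*$ and $j^*$. Compare the result with the following ideal model. The sets $S,T$ are uniform with sizes $s+1,s'+1$, and $(i^*,j^*)$ is uniform in $S\times T$. The entries of $S\times T$ other than $(i^*,j^*)$ are ones, and all remaining entries are fair.

In both models, given $|\mathcal R|$, the set $\mathcal R$ is uniform and $S\setminus\{i^*\}$ is a uniform subset of it. The same is true for columns. So the models differ only through the laws of $|\mathcal R|$ and $|\mathcal C|$. For $|\mathcal R|$ these are ${\rm Bin}(N-1,1/2)$ and $s+{\rm Bin}(N-1-s,1/2)$. Their total variation distance is $O(s_0/\sqrt N)=o(1)$.

\textbf{Step 2: convert to Gaussians.}
Let $\phi_\mu$ be the $N(\mu,1)$ density. Replace each one by a draw from $\phi_{1/L}$. Replace each zero by a draw from the density proportional to $(2\phi_0-\phi_{1/L})_+$, using rejection sampling. We have $\phi_{1/L}(x)>2\phi_0(x)$ only for $x>L\log2$. Hence a fair entry becomes $N(0,1)$ up to total variation $e^{-cL^2}$. The missing mean at $(i^*,j^*)$ costs at most $1/L$.

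Up to total variation $o(1)$, we now hold
\[
G=L^{-1}\one_S\one_T^\top+\Xi,
\]
where $\Xi$ is a standard Gaussian matrix independent of $(S,T,i^*,j^*)$. Without a clique, $S=T=\emptyset$.

\textbf{Step 3: spread the signal.}
Divide $[N]$ into groups of $\ell$ consecutive indices. Let $\mathsf H$ be block diagonal, with one $\ell\times\ell$ Hadamard matrix of signs for each group. Draw a fair sign $\zeta$. Since $\mathsf H/\sqrt\ell$ is orthogonal, $2\delta L\zeta\,\mathsf HG\mathsf H^\top$ has independent Gaussian entries with standard deviation $2\delta L\ell$ and mean $2\delta\bar H$, where
\[
\bar H=\zeta(\mathsf H\one_S)(\mathsf H\one_T)^\top .
\]
Repeat each row and column of $\bar H$ exactly $g$ times, and pad with zeros, to obtain $H\in\R^{h\times h}$.

The probability that some group contains $L$ or more elements of $S$ or of $T$ is at most $2N/\lceil L\rceil!=o(1)$. Outside this event $\|H\|_\infty\le L^2\le1/(8\delta)$, so $\Theta^H\in\cP(2,1)$.

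\textbf{Step 4: generate comparisons.}
From one variable $X\sim N(\mu,v)$ we can produce $Q$ independent $N(\mu,Qv)$ variables. They are $X+\xi_j-\bar\xi$, where $\xi_1,\dots,\xi_Q$ are independent $N(0,Qv)$ with average $\bar\xi$. Do this for each Gaussian entry from Step~3. The copies have standard deviation $2\delta L\ell\sqrt Q\le1/L$.

Sample $n$ uniform triples. Each uses a fresh copy for each of its two cells, with the value zero for cells outside $[Ng]^2$. A triple uses a given entry at most twice, and does so with probability at most $2g^2/d^2\le1/(2N^2)$. So the copies run out with probability at most $N^2(e/L)^{L/2}=o(1)$.

Add the difference of the two values to $\Theta^0_{tm}-\Theta^0_{tm'}$. The result is Gaussian with mean $\Theta^H_{tm}-\Theta^H_{tm'}$ and known variance at most $2/L^2$. Apply Lemma~\ref{lem:logit}, or sample directly if the variance is zero. The outcomes follow $\Theta^H$ up to total variation $ne^{-cL^2}=o(1)$.

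\textbf{Step 5: read the marked cell.}
Choose a cell $c^*$ uniformly among the $\ell^2g^2$ cells that arise from the groups of $i^*$ and $j^*$. Run the certifier. Accept if it certifies a uniformly chosen upper-tier model above $c^*$. The acceptance probability is $\E f_{c^*}$, which we may compute in the ideal model at a cost of $o(1)$.

Without a clique, the data follow $\Theta^0$, and $c^*$ is an independent uniform cell of $[Ng]^2$. Since $Ng\ge h/2$, \eqref{eq:link} gives $\E f_{c^*}\ge1-4(0.08)=0.68$.

With a clique, let $\mathcal A$ be the event that three conditions hold: $\|H\|_\infty\le L^2$; the groups of $i^*$ and $j^*$ contain no other element of $S$ and $T$, respectively; and $H_{c^*}=1$. The second condition fails with probability $O(\sqrt\varphi)=o(1)$. When it holds, $H_{c^*}$ is a fair sign, because of $\zeta$. So $\Pr(\mathcal A)=1/2-o(1)$.

Given $(S,T,\zeta)$, the data are independent of $(i^*,j^*,c^*)$. The conditional probability that $\mathcal A$ holds and $c^*$ equals a given cell is at most $(|S||T|\ell^2g^2)^{-1}\le36/(\varphi h^2)$. By \eqref{eq:link},
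\[
\E f_{c^*}\le\Pr(\mathcal A^c)+\frac{288}{\varphi}\sup_{\cP(2,1)}\FC=\frac12+o(1).
\]
The acceptance probabilities differ by at least $0.18-o(1)$. This contradicts Assumption~\ref{ass:pc}.\qed

\section{Proof of Theorem~\ref{thm:ld}: the low-degree bound}\label{app:ld}

Generate the outcomes as in Lemma~\ref{lem:bits}. Let $F$ be the conditional mean of $f$ given the triples and the bits located in $[h]^2$. Then $F$ has degree at most $2\Lambda$ in these bits. It has the same two means as $f$, and $\Var F\le\Var f$. We construct a random variable $w$ with
\begin{equation}\label{eq:dual}
\E w=1,\qquad\E[Fw]=\E[F\mid H_{tm}=1],\qquad\E w^2\le1.01 .
\end{equation}
The first claim then follows from Cauchy--Schwarz applied to the covariance of $F$ and $w$.

\textbf{Step 1: construction.}
Fix the triples. View the bits as the edges of a bipartite multigraph on the $h$ tasks and $h$ models, and write $x=(u,v)$ for the vertex labels. Call $t$ and $m$ the \emph{roots}. For a set $\beta$ of edges, let $\chi^\beta$ be the product of its bits, and let $V(\beta)$ consist of its endpoints and both roots. Call $\beta$ \emph{anchored} if each of its components contains a root. The empty set is anchored. Define
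\[
w=\sum_{\beta\text{ anchored},\ |\beta|\le2\Lambda}\kappa^{|\beta|}a^{|V(\beta)|-2}\,\chi^\beta\prod_{i\in V(\beta)}\frac{1-x_i}{1-a}.
\]

For an edge set $\alpha$ with $|\alpha|\le2\Lambda$,
\[
\E\Bigl[\chi^\alpha\chi^\beta\prod_{i\in V(\beta)}\frac{1-x_i}{1-a}\Bigr]=\E\bigl[\chi^{\alpha\triangle\beta}\mid x=0\text{ on }V(\beta)\bigr].
\]
This vanishes if an edge of $\alpha\triangle\beta$ touches $V(\beta)$. Exactly one anchored $\beta$ avoids that, namely the union of the components of $\alpha$ that contain a root. Consequently
\[
\E[\chi^\alpha w]=\kappa^{|\alpha|}a^{|V(\alpha)|-2}=\E[\chi^\alpha\mid H_{tm}=1].
\]
This gives the first two properties in \eqref{eq:dual}, for each fixed list of triples.

Distinct terms of $w$ are orthogonal, since the bits of $\beta\triangle\beta'$ are fair wherever both terms are nonzero. Writing $j=|V(\beta)|-2$,
\[
\E[w^2\mid\text{triples}]=\sum_\beta\kappa^{2|\beta|}a^{2j}(1-a)^{-j-2}.
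\]

\textbf{Step 2: counting.}
Condition on the tasks of the $n$ comparisons, and suppose that no task occurs more than $2n/d$ times. Each row then has at most $4n/d$ bits. Any $l$ distinct bits fall in prescribed columns with probability at most $(d-1)^{-l}$. So the expected number of ordered lists of $l$ distinct bits located at a prescribed list of cells is at most $(8n/d^2)^l$. Put $\gamma=8n\kappa^2/d^2=200/\Lambda$.

An anchored $\beta$ with $j$ vertices besides the roots contains a spanning forest with $j$ edges and one root in each tree. In particular $j\le2\Lambda$. By Cayley's formula for forests, the vertices and the forest can be chosen in at most
\[
\binom dj\,2(j+2)^{j-1}\le d^je^{j+2}
\]
ways. The remaining edges form an unordered set of bits in at most $(j+2)^2$ cells. Summing over their number contributes a factor of at most $\exp\{\gamma(j+2)^2\}$. This is at most $C^j$ for $1\le j\le2\Lambda$. Since $d\gamma a^2=200\epsilon_0^2$,
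\[
\E[w^2\mid\text{tasks}]\le(1-a)^{-2}\Bigl\{e^{4\gamma}+e^2\sum_{j\ge1}(C\epsilon_0^2)^j\Bigr\}\le1.005
\]
for $\epsilon_0$ small and $C_*$ large.

If some task occurs more than $2n/d$ times, use $w=H_{tm}/a^2$ instead. This also has the first two properties in \eqref{eq:dual}. Its contribution to $\E w^2$ is at most $a^{-2}de^{-n/(3d)}\le0.005$, because $n\ge dL^2$ and $a^2\ge\epsilon_0^2/d$. This proves \eqref{eq:dual}.

\textbf{Step 3: certifiers.}
A polynomial within $1/20$ of $f_{tm}$ has standard deviation at most $0.55$. Hence $\E[f_{tm}\mid H_{tm}=1]\ge\E f_{tm}-0.155$. For an informative certifier, \eqref{eq:link} gives $\avg\E f_{tm}\ge0.92-a^2$. So $\avg\E[f_{tm}\mid H_{tm}=1]\ge1/2$, and the prior mean of $\FC$ is at least $a^2/16$.\qed

\section{Proof of Corollary~\ref{cor:topk}: top-$K$ decisions}\label{app:topk}

\textbf{False certificates.}
Fix a retained task with $b$ bad cells among the retained models, and let $S$ be its true top-$K$ set. Suppose that the set $P$ of models certified top-$K$ is nonempty. Let $Q$ be the set of models certified below the member of $P$ with the smallest pilot score. Then $|Q|\ge d-K$, and every member of $Q$ is certified below every member of $P$.

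If all cells of $P\setminus S$ are bad, then $|P\setminus S|\le b$. Otherwise some $m\in P\setminus S$ is not bad. Each member of $Q$ that is not bad lies strictly below $m$, and hence outside $S$. Thus $|S\cap Q|\le b$, and
\[
|P\setminus S|\le|Q^c\setminus S|=|Q^c|-K+|S\cap Q|\le b .
\]
The argument for non-top-$K$ certificates is symmetric. So the number of false certificates is at most twice the number of bad retained cells. That number is bounded in Section~\ref{app:global} and in \eqref{eq:count}.

\textbf{Missed certificates.}
An $\eta$-clear cell without the correct certificate belongs to at least $\eta d$ missed triples. Each triple contains two cells. Hence $\MS_{K,\eta}\le2\MS/\eta$.

\textbf{Lower bounds.}
Take $K=d/4$. Let $f_{tm}$ now be the probability, given the data, that $(t,m)$ is certified non-top-$K$. If $H_{tm}=0$, then $d/2$ models lead this cell by $\delta$, so it is $1/4$-clear. If $H_{tm}\ge1$ and $H$ has at most $d/4$ nonzero columns, the cell belongs to the top $K$. So \eqref{eq:link} holds for $(\FC_K,\MS_{K,1/4})$, with the first inequality restricted to such $H$.

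In Section~\ref{app:pc}, $H$ has at most $(s_0+1)\ell g=o(d)$ nonzero columns, so that proof is unchanged. In Section~\ref{app:stat}, Markov's inequality shows that the restriction fails with probability at most $4/d+2\epsilon\le0.15$, given $u_t=v_m=1$. Subtracting this from \eqref{eq:post} leaves $1/2$, which gives the same lower bound.\qed

\end{document}
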